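# Epsilon-nets for separable states and the exponent two thirds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give faster algorithms for maximizing $\langle Q,\rho\rangle$ over separable states $\rho$. Shi and Wu solved the bipartite problem for $Q\ge0$ in time exponential in $\|Q\|_F^2$. For every Hermitian contraction $Q$ and constant additive error, we lower the exponent to $\tilde O(\|Q\|_F^{2/3})$. In particular, a nearly best product state for an $R$-dimensional subspace of $\mathbb C^d\otimes\mathbb C^d$ can be found in time $\mathrm{poly}(d)\exp(\tilde O(R^{1/3}))$. For $Q\ge 0$ on any number of parties, we reach error $\delta$ with exponent $\tilde O((\operatorname{Tr}Q/\delta)^{2/3})$. It follows that the closest product state to an unknown state of $k$ qudits can be learned in time $\mathrm{poly}(k,d)\exp(\tilde O(\epsilon^{-2/3}))$, where the previous exponent was $\tilde O(\epsilon^{-8})$. The last two results have the optimal exponent under the conjectured hardness of tensor PCA.

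## 1 Introduction

Many questions about entanglement come down to how well an unentangled state can score on a given observable.

**Problem 1.** Given a Hermitian $Q$ on $\mathcal A_1\otimes\cdots\otimes\mathcal A_k$ and $\delta>0$, find a unit product vector $x$ with $\langle x|Q|x\rangle\ge\mathrm{OptSep}(Q)-\delta$. Here $\mathrm{OptSep}(Q)$ is the maximum of $\langle Q,\rho\rangle$ over separable states $\rho$.

When $Q$ is the accepting operator of a verifier, this is the optimization behind QMA(2). When $Q$ is a projector, it asks how entangled a subspace is. When $Q$ is a density operator, it asks for the closest product state.

Consider two parties of dimension $d$, with $\|Q\|_{\rm op}\le1$ and constant $\delta$. Barak, Kothari and Steurer [BKS17] obtained time $\exp(\tilde O(\sqrt d))$ under perfect completeness, and Jeronimo, Wu and Xu [JWX26] removed that assumption.

A second line of work measures the size of $Q$ by a norm. Following Brandão, Christandl and Yard [BCY11], Shi and Wu [SW11] enumerated an epsilon-net of the top eigenspace of a bipartite $Q\ge0$, in time $\mathrm{poly}(d)\exp(\tilde O(\|Q\|_F^2/\delta^2))$. Hermitian operators and many parties were treated in [Mal26, JWX26, BM26]. The two lines can be combined by truncating the local dimension to $O(\|Q\|_F^2/\delta^2)$ and then applying [JWX26]. This gives exponent $\tilde O(\|Q\|_F)$ at constant error.

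**Hardness results.** Problem 1 is NP-hard at high precision [Gur03]. At constant precision it has no polynomial-time algorithm under the Exponential Time Hypothesis [HM13]. Neither result determines the best exponent in terms of a norm of $Q$.

**Our contributions.** We improve the exponent for two norms.

**1.** The first is the Frobenius norm, for which we take the cube root of the exponent in [SW11].

**Theorem 1** (Informal. See Section 3). *For bipartite Hermitian $Q$ with $\|Q\|_{\rm op}\le1$ and constant $\delta$, Problem 1 can be solved in time $\mathrm{poly}(d)\exp(\tilde O(\|Q\|_F^{2/3}))$.*

For the projector onto an $R$-dimensional subspace the exponent is $\tilde O(R^{1/3})$. This beats $\sqrt d$ polynomially whenever $R\le d^{3/2-c}$ for a constant $c>0$.

The algorithm keeps a small subspace on each side and deletes the part of $Q$ in which both parties are outside their subspaces. A short symmetric extension suffices to optimize what remains. The deletion creates false optima, and each one we meet is added to a penalty operator. The penalty is separable and has small marginals, so it does not force a longer extension.

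**2.** The second is the trace, for which we determine the exponent under a standard conjecture.

**Theorem 2** (Informal. See Sections 4 and 6). *For $Q\ge0$ on any number of parties, Problem 1 can be solved in time polynomial in the input size times $\exp(\tilde O((\operatorname{Tr}Q/\delta)^{2/3}))$. Under the tensor PCA hypothesis, $2/3$ cannot be lowered, even for two parties.*

For comparison, the net of [SW11] has dimension up to $O(\operatorname{Tr}Q/\delta)$ and applies to two parties only.

**Corollary 1** (Informal. See Section 5). *From $\mathrm{poly}(k,d,1/\epsilon)$ copies of a state of $k$ qudits, a product state with fidelity within $\epsilon$ of optimal can be learned in time $\mathrm{poly}(k,d)\exp(\tilde O(\epsilon^{-2/3}))$.*

Bakshi et al. [BBK+25] obtained time $k^{\mathrm{poly}(1/\epsilon)}$ for qubits. The learner of [CC26] gives $(k/\epsilon)^{O(\epsilon^{-2}+d)}$. Bao, Helsen and Nguyen [BHN26] achieved $\mathrm{poly}(k,d)\exp(\tilde O(\epsilon^{-8}))$.

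**Open problems.** Our results do not improve the general upper bound on QMA(2), and we do not claim that Theorem 1 is optimal. An exponent of $\|Q\|_F^{1/2}$ would contain the $\sqrt d$ algorithm as a special case. Our lower bound uses an average-case hypothesis and growing local dimension, and it would be good to remove either.

**Organization.** Section 2 introduces the nets. Sections 3 and 4 give the two algorithms. Section 5 treats learning and Section 6 the lower bound. One proof is deferred to Appendix A.

**Notation.** We write $|v|$ for the Euclidean norm and $P_E$ for the projector onto a subspace $E$. For a bipartite vector $W$, $\|W\|_{\rm op}$ is its largest Schmidt coefficient. The symbol $\tilde O$ hides powers of the logarithm of its argument. Running times count arithmetic operations, with spectral decompositions treated as polynomial-time primitives. To *guess* an object means to try all possibilities and keep the best output. All our classical algorithms are deterministic.

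## 2 Epsilon Nets

A Euclidean net of the ball is too large for our purposes, so we use two weaker substitutes.

### Sparse nets

The first approximates a vector in expectation. It is a form of Maurey's empirical method [Pis81].

**Lemma 3.** *For all $n,s\ge1$ there is an explicit $\mathcal Y_s\subset\mathbb R^n$ of size at most $(5n^2)^s$ with the following property. For every $|w|\le1$ there is a random $y\in\mathcal Y_s$ with mean $w$ and covariance at most $(3/s)I$.*

*Proof.* Let $\mathcal Y_s$ consist of the averages of $s$ vectors of the form $Ne_i$, with $N$ an integer and $|N|\le2n$. For $w_i\neq0$ put $N_i=\min(\lceil2/|w_i|\rceil,2n)$. Draw $\operatorname{sign}(w_i)N_ie_i$ with probability $|w_i|/N_i$, and draw $0$ with the remaining probability. This is valid because
$$\sum_i |w_i|/N_i\le\sum_i\left(w_i^2/2+|w_i|/2n\right)\le1 .$$
The mean is $w$. The second moment is diagonal, with entries $|w_i|N_i\le3$. Average $s$ independent draws. ∎

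Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, we obtain for every complex linear map $T$
$$\mathbb E\,|T(y-w)|^2\le6\|T\|_F^2/s.\tag{1}$$

### Nets adapted to a polynomial

The second need not contain any point near the maximizer. It only contains a point of nearly the same value. For a real polynomial $p$, let $S_j(m)=\nabla^jp(m)/j!$ be its $j$-th Taylor tensor at $m$.

**Lemma 4.** *Let $p$ be a polynomial of degree at most $L$ on $\mathbb R^{n_0}$, given explicitly as a function of the projection onto an $n$-dimensional subspace. Let $\mathcal C$ be a closed convex subset of the ball of radius $1/2$ that contains $0$ and has an efficiently computable nearest-point map. Suppose $\Lambda\ge1$ and $\|S_j(m)\|_F\le\Lambda^j$ for all $m\in\mathcal C$ and $j\ge1$. Then for $\gamma\in(0,1)$ one can find $z$ with $|z|\le1/2$ and $p(z)\ge\max_{\mathcal C}p-\gamma$ in time*
$$\mathrm{poly}(n_0)\exp\big(\mathrm{poly}(L,\Lambda,\log(2n/\gamma))/\gamma\big).$$

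The proof is in Appendix A. This lemma is not needed in Section 3.

## 3 The Main Algorithm

We start with a constructive version of the argmax rounding of Jeronimo, Wu and Xu [JWX26]. Let $\mathcal A$ and $\mathcal B$ have dimensions between $2$ and $d$.

**Lemma 5.** *Given a Hermitian $\tilde Q$ on $\mathcal A\otimes\mathcal B$ and an integer $N\ge1$, one can find in time $d^{O(N)}$ a unit vector $z=x\otimes y$, together with $g\in\mathcal A$, $g'\in\mathcal B$ and $W\in\mathcal A\otimes\mathcal B$, such that*
$$\mathrm{OptSep}(\tilde Q)\le\big\langle z,\ \tilde Q\,(z+g\otimes y+x\otimes g'+W)\big\rangle,\qquad |g|,|g'|\le\frac6{\sqrt N},\qquad\|W\|_{\rm op}\le\frac6N .$$

*Proof.* Let $\tilde Q$ act on one copy of $\mathcal A$ and one copy of $\mathcal B$, and compress it to $\mathrm{Sym}^N\mathcal A\otimes\mathrm{Sym}^N\mathcal B$. Let $\Psi$ be a top unit eigenvector. Its eigenvalue $\lambda$ is at least $\mathrm{OptSep}(\tilde Q)$. Put $f(x,y)=\langle x^{\otimes N}\otimes y^{\otimes N},\Psi\rangle$.

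Take unit $x,y$ with $f(x,y)\ne0$. Contract $\Psi$ with $N-1$ copies of each and divide by $f(x,y)$. The result has the form
$$X=x\otimes y+g\otimes y+x\otimes g'+W,\qquad g\perp x,\quad g'\perp y,\quad W\in x^\perp\otimes y^\perp.$$
The eigenvalue equation gives $\lambda=\langle x\otimes y,\tilde QX\rangle$.

For unit $v\perp x$ and $w\perp y$, the function $f(x+\bar av,y+\bar bw)/f(x,y)$ is a polynomial of degree at most $N$ in each of $a,b$. Its coefficients of $a$, $b$ and $ab$ are
$$N\langle v,g\rangle,\qquad N\langle w,g'\rangle,\qquad N^2\langle v\otimes w,W\rangle .$$
Suppose one of the three required bounds fails, and choose $v,w$ to witness this. Let $a,b$ range over $N^{-1/2}$ times the $(N+1)$-th roots of unity. By Fourier inversion, the polynomial has modulus above $6$ at one of these points. Normalizing the two new vectors costs a factor $(1+1/N)^N<3$. Moving to them therefore doubles $|f|$.

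It remains to choose a starting point. Take the coordinates of $x,y$ to be independent random $(N+1)$-th roots of unity, and normalize. Orthogonality of monomials gives $\mathbb E|f|^2\ge d^{-2N}$, and the method of conditional expectations finds a point at least this good. Since $|f|\le1$, there are $O(N\log d)$ doublings. ∎

The algorithm maintains subspaces $L_A\subseteq\mathcal A$ and $L_B\subseteq\mathcal B$, and a list $h_1,\dots,h_m$ of product vectors of norm at most one. Throughout,
$$P=P_{L_A^\perp}\otimes P_{L_B^\perp},\qquad M=\sum_j|h_j\rangle\langle h_j|,\qquad Ph_j=v_j\otimes w_j .$$

---

**Figure 1. The main algorithm.** Let $F=\max(1,\|Q\|_F)$, $\kappa=F^{2/3}$, $s=\lceil288\kappa/\delta^2\rceil$ and $N=\lceil C\kappa/\delta^3\rceil$, for a large constant $C$. Start with zero subspaces and an empty list, and repeat Steps 1 and 2.

1. While a marginal of $P(Q^2+M)P$ has an eigenvalue above $\kappa$, add a corresponding eigenvector to $L_A$ or $L_B$.

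2. Guess one of the following moves.
   - (a) Guess $j$ with $Ph_j\ne0$, and add $w_j$ to $L_B$.
   - (b) Guess $\hat u\in\mathcal Y_s\subset\mathcal A\otimes\mathcal B$. Add to $L_A$ the $\mathcal A$-side Schmidt vectors of $PQ\hat u$ whose coefficients are at least $\delta/4$.
   - (c) Apply Lemma 5 to $\tilde Q=(I-P)Q(I-P)-PMP$. Record its output $z$, and append $Pz$ to the list.

A branch may make at most $\kappa/\delta$ moves (a), $16/\delta^2$ moves (b), and $\lceil25F^2/\delta^4\rceil$ moves (c). Return the best recorded vector.

---

**Theorem 6.** *Let $Q$ be Hermitian on $\mathbb C^d\otimes\mathbb C^d$ with $\|Q\|_{\rm op}\le1$, let $F=\max(1,\|Q\|_F)$, and let $\delta\in(0,1)$. Problem 1 can be solved in time*
$$\mathrm{poly}(d)\cdot\exp\!\big(O(F^{2/3}\delta^{-4}\log(2F/\delta))\big).$$

*Proof.* It suffices to achieve error $O(\delta)$.

*Preprocessing.* On each side, project onto the eigenvectors of the marginal of $Q^2$ with eigenvalue at least $\delta^2$. If $\bar z$ is the projection of a unit product vector $z$, then $|Q(z-\bar z)|\le2\delta$. So compressing $Q$ by these projectors changes each product value by at most $4\delta$. The compressed operator has the same optimum if we keep only one direction of each nonzero orthogonal complement. We may thus assume $d\le F^2/\delta^2+1$. If a side now has dimension one, we have an eigenvalue problem. Otherwise we run Figure 1.

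For correctness, fix an optimal $z^*=x^*\otimes y^*$, and write $h^*=Pz^*$ for the current $P$. We exhibit a successful branch. Whenever Step 2 begins, both marginals of $PQ^2P$ and of $PMP$ are at most $\kappa I$.

*Case 1: $\langle h^*|M|h^*\rangle>\delta$.* Sum over the $j$ with $Ph_j\neq0$, and put $\hat w_j=w_j/|w_j|$. Then
$$\sum_j\big(|\langle x^*,v_j\rangle|^2|w_j|^2\big)\,|\langle y^*,\hat w_j\rangle|^2>\delta .$$
The bracketed weights sum to at most $\kappa$. So some $j$ has $|\langle y^*,\hat w_j\rangle|^2>\delta/\kappa$, and we make move (a) with it. As $\hat w_j\perp L_B$, this raises $|P_{L_B}y^*|^2$ by more than $\delta/\kappa$. This case occurs at most $\kappa/\delta$ times.

*Case 2: Case 1 fails and $|Qh^*|>\delta$.* Let $u=Qh^*/|Qh^*|$ and $Y=PQu$, so that $\langle z^*,Y\rangle>\delta$. Write $Y[y^*]=(I\otimes\langle y^*|)Y$. Apply (1) to the maps $PQ$ and $(I\otimes\langle y^*|)PQ$, whose squared Frobenius norms are at most $F^2$ and $\kappa$. By Markov's inequality, there is $\hat u\in\mathcal Y_s$ for which $\hat Y=PQ\hat u$ satisfies
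$$|\hat Y-Y|^2\le18F^2/s,\qquad|(\hat Y-Y)[y^*]|^2\le18\kappa/s\le\delta^2/16 .$$
Make move (b) with this $\hat u$. The added subspace $E$ is orthogonal to $L_A$, and
$$\dim E\le16|\hat Y|^2/\delta^2=O(\delta^{-2}+F^2/\kappa).$$
Since $|\hat Y[y^*]|\le2$, we have
$$3\delta/4<|\langle x^*,\hat Y[y^*]\rangle|\le2|P_Ex^*|+\delta/4 .$$
Thus $|P_{L_A}x^*|^2$ rises by more than $\delta^2/16$. This case occurs at most $16/\delta^2$ times.

*The dimension of the subspaces.* Each addition in Step 1 lowers $\operatorname{Tr}P(Q^2+M)P$ by more than $\kappa$. This trace starts at no more than $F^2$. It rises only in moves (c), by at most one each time. Together with Cases 1 and 2, this shows that along our branch
$$\ell:=\dim L_A+\dim L_B=O\!\left(\frac{F^2}{\kappa\delta^4}+\frac\kappa\delta+\frac1{\delta^4}\right)=O(F^{4/3}\delta^{-4}).$$

*Case 3: $\langle h^*|M|h^*\rangle\le\delta$ and $|Qh^*|\le\delta$.* Make move (c). Put $Q'=(I-P)Q(I-P)$. Every unit vector $z$ satisfies
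$$|\langle z|Q|z\rangle-\langle z|Q'|z\rangle|\le2|QPz|.\tag{2}$$
Evaluating at $z^*$ gives $\mathrm{OptSep}(\tilde Q)\ge\mathrm{OptSep}(Q)-3\delta$.

Let $z=x\otimes y$, $g$, $g'$ and $W$ come from Lemma 5, and put $\mu=\langle z|PMP|z\rangle$. We bound the error terms of that lemma. The vector $Q'z$ has norm at most one and lies in $L_A\otimes\mathcal B+\mathcal A\otimes L_B$. Its Schmidt rank is therefore at most $\ell$, and
$$|\langle z,Q'(g\otimes y+x\otimes g'+W)\rangle|\le12/\sqrt N+6\sqrt\ell/N .$$
For the penalty we use its product form, Cauchy–Schwarz and the bound on its marginals:
$$|\langle z,PMP\,W\rangle|\le\frac6N\sum_j|\langle x,v_j\rangle||w_j|\cdot|\langle y,w_j\rangle||v_j|\le\frac{6\kappa}N,$$
$$|\langle z,PMP(g\otimes y+x\otimes g')\rangle|\le12\sqrt{\mu\kappa/N}\le\frac\mu2+\frac{72\kappa}N .$$
For large $C$, all the errors other than $\mu/2$ sum to at most $\delta$. Hence
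$$\langle z|Q'|z\rangle-\mu/2\ge\mathrm{OptSep}(Q)-4\delta.\tag{3}$$
In particular $\mu\le12$. If $|QPz|\le\delta$, then (2) and (3) show that $z$ is within $6\delta$ of optimal.

*Termination.* Suppose that the first $m$ moves (c) all have $|QPz|>\delta$. The bound $\mu\le12$ says that $\sum_{j<i}|\langle h_j,h_i\rangle|^2\le12$ for each $i$. So $\|M\|_F^2\le25m$, and
$$m\delta^2<\operatorname{Tr}(Q^2M)\le\|Q^2\|_F\|M\|_F\le5F\sqrt m .$$
Thus $m<25F^2/\delta^4$, and the branch succeeds within its budget.

*Efficiency.* A branch has $\mathrm{poly}(F/\delta)$ moves. It is determined by the positions and choices of its moves (a) and (b). The number of branches is therefore $\exp(O((\kappa/\delta+s/\delta^2)\log(2F/\delta)))$. Each move (c) takes time $d^{O(N)}$. Both quantities are within the stated bound. ∎

**Remarks.** The extension length must exceed both $\kappa$ and $\sqrt{F^2/\kappa}$, and balancing these gives $F^{2/3}$. The termination argument resembles the one for weak regularity [FK99], although here the accumulated terms form a penalty and need not approximate $Q$.

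## 4 An algorithm with running time exponential in $(\operatorname{Tr}Q/\delta)^{2/3}$

For $\Psi\in\mathcal A_1\otimes\cdots\otimes\mathcal A_k$, let $\tau(\Psi)$ be the maximum of $|\langle\Psi,x\rangle|$ over unit product vectors. If $\Psi$ purifies $Q$ using one extra party, then $\tau(\Psi)^2=\mathrm{OptSep}(Q)$. In this section $|\Psi|\le1$, and $\Psi$ is given as a matrix product state (MPS) of total size $S$. An explicit vector can be put in this form in polynomial time.

We combine two algorithms. One reaches additive error $\gamma$ in $\tau$ with exponent about $1/\gamma$. The other reaches high precision with exponent about $1/\tau^2$. Both expand around a product state found by a sweep over the parties, a strategy taken from [BBK+25].

Fix a unit product vector $b$, called the *base*. Let $\Pi_i=I-|b_i\rangle\langle b_i|$ on party $i$, and $\Pi_U=\prod_{i\in U}\Pi_i$. *Weight* refers to the eigenvalue of $\sum_i\Pi_i$, and $\Psi_{\le L}$ is the part of $\Psi$ of weight at most $L$. It is an MPS of size $\mathrm{poly}(S,L)$. For a unit product vector $x$, put
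$$\operatorname{dist}(x,b)=\sum_i(1-|\langle b_i,x_i\rangle|^2)\le2\ln(1/|\langle b,x\rangle|).$$
Let $\mathcal Z=\bigoplus_ib_i^\perp$. For $v\in\mathcal Z$ let $T(v)=\sum_i|b_i\rangle\langle v_i|$, with the $i$-th term acting on party $i$. We use three elementary facts.

- **(F1)** If $|a_i|\le1$ and $z\in\mathcal Z$, the weight-$w$ part of $\bigotimes_i(a_ib_i+z_i)$ has squared norm at most $|z|^{2w}/w!$. So if $|z|^2=O(R)$, the part of weight above some $L=O(R+\log(1/\gamma))$ has norm at most $\gamma$.
- **(F2)** If $|\Phi|\le1$ and $\Phi$ has weight at most $L$, then $\sum_{|U|=j}|\Pi_U\Phi|^2\le\binom Lj$.
- **(F3)** For such $\Phi$, the Hermitian form $v\mapsto|T(v)\Phi|^2$ has trace at most $L$. So for every $\sigma>0$ there is a subspace $\mathcal W\subseteq\mathcal Z$ of dimension at most $L/\sigma^2$ with $|T(v)\Phi|\le\sigma|v|$ for $v\perp\mathcal W$. It can be computed in polynomial time from an MPS for $\Phi$.

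**Lemma 7.** *Given $b$, $R\ge1$ and $\gamma\in(0,1)$, one can find a unit product vector $y$ such that $|\langle\Psi,y\rangle|\ge|\langle\Psi,x\rangle|-\gamma$ whenever $\operatorname{dist}(x,b)\le R$. The time is $\mathrm{poly}(S)\exp(\mathrm{poly}(R,\log(2/\gamma))/\gamma)$.*

*Proof.* We achieve error $O(\gamma)$. Choose $L=O(R+\log(1/\gamma))$, with $L\ge R$, so that (F1) applies whenever $|z|^2\le5R$. Put $\Psi'=\Psi_{\le L}$. Let $x$ be the best vector in the neighbourhood. After adjusting phases, write $x_i=a_ib_i+z_i$ with $a_i\ge0$ and $z_i\perp b_i$.

*Reduction to a ball.* Call party $i$ heavy if $|z_i|^2>\gamma/2R$. There are at most $h=2R^2/\gamma$ heavy parties. If a heavy party has $|\Pi_i\Psi'|\le\gamma/h$, replace $x_i$ by $b_i$. This lowers $|\langle\Psi',x\rangle|$ by at most $\gamma/h$. By (F2), the remaining heavy parties lie in a known set of size at most $Lh^2/\gamma^2$. Guess the set $H$ that they form.

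Define $\zeta_i^*=z_i$ on $H$ and $\zeta^*_i=z_i/a_i$ elsewhere, and let $r^*=\sum_{i\notin H}|\zeta^*_i|^2$. Guess from grids a number $r\in[r^*,r^*+\gamma]$ and nonnegative numbers $\hat a_i\in[a_i-\gamma/h,a_i]$ for $i\in H$. Set
$$\phi(\zeta)=e^{-r/2}\bigotimes_{i\in H}(\hat a_ib_i+\zeta_i)\otimes\bigotimes_{i\notin H}(b_i+\zeta_i),\qquad\varrho^2=r+\sum_{i\in H}(1-\hat a_i^2)\le5R .$$
We have $\sum_{i\notin H}|\zeta_i^*|^4\le2\gamma$, and $a_i^{-2}=1+|\zeta_i^*|^2$ off $H$. These give $|\phi(\zeta^*)-x|=O(\gamma)$. Also, $1+u\le e^u$ gives $|\phi(\zeta)|^2\le e^{|\zeta|^2-\varrho^2}$. So on the ball $|\zeta|\le\varrho$, normalizing $\phi(\zeta)$ cannot reduce its overlap with $\Psi$.

Guess a phase $\omega$ to accuracy $\gamma$, so that $p(\zeta)=\operatorname{Re}\,\omega\langle\Psi',\phi(\zeta)\rangle$ satisfies $p(\zeta^*)\ge|\langle\Psi,x\rangle|-O(\gamma)$. It remains to find a point of the ball where $p$ is at least $p(\zeta^*)-O(\gamma)$.

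*Taylor tensors.* The polynomial $p$ has degree at most $L$. The point $\zeta^*$ lies in
$$\mathcal C=\Big\{\zeta:\ |\zeta_i|^2\le1-\hat a_i^2\ \ (i\in H),\quad\sum_{i\notin H}|\zeta_i|^2\le r\Big\},$$
which is a product of balls contained in the ball of radius $\varrho$.

At $m\in\mathcal C$, the order-$j$ Taylor term of $\langle\Psi',\phi\rangle$ has one block for each set $U$ of $j$ parties. The factors of $\phi(m)$ outside $U$, together with $e^{-r/2}$, have norm at most one. So this block has Frobenius norm at most $|\Pi_U\Psi'|$. Passing to real coordinates costs at most $2^{j/2}$, and symmetrizing costs nothing. By (F2), $\|S_j(m)\|_F\le(2L)^{j/2}$.

*Reduction of the dimension.* Write $\langle\Psi',\phi(\zeta)\rangle=\langle\Phi,\bigotimes_i(b_i+\zeta_i)\rangle$, absorbing $e^{-r/2}$ and the $\hat a_i$ into $\Phi$. Then $|\Phi|\le1$ and $\Phi$ has weight at most $L$. The derivative in direction $v$ is the same expression with $T(v)\Phi$ in place of $\Phi$.

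On the ball, any subproduct of $\bigotimes_i(b_i+\zeta_i)$ has norm at most $e^{\varrho^2/2}$. The block argument therefore bounds every Taylor tensor of $\partial_vp$, including its value, by $2^{O(L)}|T(v)\Phi|$. Apply (F3) with $\sigma=\gamma2^{-CL}$ for a large constant $C$, and integrate along the segment from $P_{\mathcal W}m$ to $m$. For every $m$ in the ball, the values and Taylor tensors of $p$ at these two points differ by at most $\gamma$.

Hence $p\circ P_{\mathcal W}$ is within $\gamma$ of $p$ on the ball. After rescaling the ball to radius $1/2$, it satisfies Lemma 4 with $\Lambda=O(\sqrt{LR})$ and $\log n=O(L+\log(1/\gamma))$. That lemma finds the required point. The number of guesses is $\exp(O(h\log(Lh/\gamma)))$, which is within the time bound. ∎

The next lemma supplies the bases. It works by subtracting product states from $\Psi$, as in matching pursuit. A related use of residuals appears in [CC26].

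**Lemma 8.** *Given $\theta\in(0,1)$, one can compute in time $\mathrm{poly}(S)\exp(\tilde O(1/\theta))$ a list of at most $4/\theta^2$ bases. Every unit product $x$ with $|\langle\Psi,x\rangle|\ge\theta$ has $|\langle b,x\rangle|\ge\theta^3/16$ for some $b$ in the list.*

*Proof.* We build lists $\mathcal L_j$ on the first $j$ parties that have this overlap property for all unit product $x$ with $|(\langle x|\otimes I)\Psi|\ge\theta$. Start with $\mathcal L_0=\{1\}$.

To build $\mathcal L_j$, merge the parties after $j$ into one. Its dimension may be taken to be the bond dimension at that cut. Set $\Phi=\Psi$. Extend each member of $\mathcal L_{j-1}$ arbitrarily to party $j$ and the merged party. Run Lemma 7 on $\Phi$ from each of these bases, with $R=2+2\ln(16/\theta^3)$ and $\gamma=\theta/4$.

Suppose an output $y\otimes y'$, with $y$ on the first $j$ parties, has overlap at least $\theta/2$. Then add $y$ to $\mathcal L_j$, replace $\Phi$ by $((I-|y\rangle\langle y|)\otimes I)\Phi$, and repeat. Each repetition lowers $|\Phi|^2$ by at least $\theta^2/4$ and raises the bond dimensions by at most one.

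Now let $|(\langle x|\otimes I)\Psi|\ge\theta$. The same holds for the first $j-1$ factors of $x$, so every unit product extension of $x$ is within distance $R$ of a base. At termination, therefore, $|(\langle x|\otimes I)\Phi|\le3\theta/4$. But $\Psi-\Phi=\sum_{y\in\mathcal L_j}y\otimes c_y$ with $|c_y|\le1$. Hence $\sum_y|\langle x,y\rangle|\ge\theta/4$, and one term is at least $\theta^3/16$. ∎

When $\tau$ is large, the first-order optimality condition confines the maximizer to few directions.

**Lemma 9.** *Given $\theta,\gamma\in(0,1)$ with $\tau(\Psi)\ge\theta$, one can find a unit product vector of overlap at least $\tau(\Psi)-\gamma$ in time $\mathrm{poly}(S)\exp(\theta^{-2}\,\mathrm{polylog}(2/(\theta\gamma)))$.*

*Proof.* Let $x$ be a maximizer, and write $x_{-i}$ for its factors other than the $i$-th. Optimality in party $i$ gives
$$\langle\Psi,v\otimes x_{-i}\rangle=\langle\Psi,x\rangle\langle x_i,v\rangle\qquad(v\in\mathcal A_i).\tag{4}$$
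By Lemma 8 we can guess $b$ with $\operatorname{dist}(x,b)\le R:=2\ln(16/\theta^3)$. For each base below, adjust phases so that $x_i=a_ib_i+z_i$ with $a_i\ge0$ and $z_i\perp b_i$.

*Making every angle small.* At most $10R$ parties have $|z_i|^2>1/10$. For such a party, (4) with $v=z_i$ and (F1) give $|\Pi_i\Psi_{\le L}|\ge\theta/20$, for a suitable $L=O(R)$. By (F2) these parties lie in a known set of size $O(R/\theta^2)$, so we can guess them.

Let $\rho_i$ be the marginal of $\Psi$ on such a party. By (4), $\theta^2|\langle x_i,v\rangle|^2\le\langle v|\rho_i|v\rangle$. So $x_i$ is within $1/10$ of the span of the eigenvectors of $\rho_i$ with eigenvalue at least $\theta^2/100$. This span has dimension at most $100/\theta^2$. Guess a new $b_i$ from a net of its unit sphere. Now $|z_i|^2\le1/10$ for all $i$, and still $\operatorname{dist}(x,b)\le R$.

*Contracting the distance.* Suppose that all $|z_i|^2\le1/10$, and that $\operatorname{dist}(x,b)\le r^2\le R$ for a known $r$. Put
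$$\eta=\frac1{16\sqrt R},\qquad\sigma=\frac{\theta\eta}2,\qquad u=(a_iz_i)_i\in\mathcal Z .$$
Summing (4) over the parties gives
$$\langle\Psi,T(v)^*x\rangle=\langle\Psi,x\rangle\langle u,v\rangle\qquad(v\in\mathcal Z).\tag{5}$$
Take $L$ to be a sufficiently large constant multiple of $R$. Let $\mathcal W$ be the subspace from (F3) for $\Psi_{\le L}$, enlarged by the weight-one part of $\Psi$ regarded as a vector of $\mathcal Z$. For unit $v\perp\mathcal W$, split the left side of (5) according to the weight-$w$ parts $x^{(w)}$ of $x$.

- The term $w=0$ vanishes.
- The terms $1\le w<L$ contribute at most $\sigma r$ together, since $|x-x^{(0)}|^2=1-\prod_ia_i^2\le r^2$.
- For $w\ge L$, Cauchy–Schwarz gives $|T(v)^*x^{(w)}|^2\le(w+1)|x^{(w)}|^2$. These terms contribute at most $(\sum_{w\ge L}(w+1)r^{2w}/w!)^{1/2}\le\sigma r$.

Thus $|\langle u,v\rangle|\le\eta r$, so $u$ is within $\eta r$ of $\mathcal W$. As $|u|\le r$, we can guess $\hat u$ with $|\hat u-u|\le2\eta r$ from a grid in $\mathcal W$, a space of dimension $O(R^2/\theta^2)$.

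Each $|u_i|$ is at most $3/10$. Project each $\hat u_i$ onto the ball of that radius, which does not increase the error. On this ball, $x_i$ is recovered by the $2$-Lipschitz map
$$u_i\mapsto ab_i+u_i/a,\qquad a^2=\tfrac12\big(1+\sqrt{1-4|u_i|^2}\big).$$
Applying it to the $\hat u_i$ gives a base $b'$ with $\operatorname{dist}(x,b')\le16\eta^2r^2=r^2/(16R)\le1/16$. Our assumptions now hold for $b'$ with $r/4$ in place of $r$.

After $O(\log(R/\gamma))$ rounds we have $r\le\gamma/2$. The base is then within $\gamma$ of $x$, up to a phase. ∎

**Theorem 10.** *Given $\Psi$ and $\epsilon\in(0,1)$, one can find a unit product $y$ with $|\langle\Psi,y\rangle|^2\ge\tau(\Psi)^2-\epsilon$ in time $\mathrm{poly}(S)\exp(\tilde O(\epsilon^{-2/3}))$. Consequently, Problem 1 for $Q\ge0$ can be solved in time polynomial in the input size times $\exp(\tilde O((\operatorname{Tr}Q/\delta)^{2/3}))$. The implied constants do not depend on the number of parties.*

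*Proof.* An error $\gamma$ in the overlap causes an error at most $2\tau\gamma$ in its square. Run the following two procedures and keep the better output.

The first uses Lemma 8 and then Lemma 7, with $\theta=\gamma=\epsilon^{2/3}/2$. It finds overlap at least $\tau-\gamma$, since any vector will do if $\tau<\gamma$. This suffices when $\tau\le\epsilon^{1/3}$.

The second uses Lemma 9 with $\theta=\epsilon^{1/3}$ and $\gamma=\epsilon/2$. This suffices when $\tau\ge\epsilon^{1/3}$.

For the consequence, purify $Q/\operatorname{Tr}Q$, take $\epsilon=\delta/\operatorname{Tr}Q$, and discard the purifying factor of the output. If $\delta\ge\operatorname{Tr}Q$, any product vector is a solution. ∎

## 5 Learning the closest product state

Theorem 10 accepts an MPS as input, so it can be combined with sequential tomography. The reduction below follows the improper learner of [BBK+25], which builds on [CPF+10].

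**Corollary 2.** *Let $\rho$ be an unknown state on $(\mathbb C^d)^{\otimes k}$. Using $\mathrm{poly}(k,d,1/\epsilon)$ copies and time $\mathrm{poly}(k,d)\exp(\tilde O(\epsilon^{-2/3}))$, one can output with probability at least $2/3$ a unit product $y$ with $\langle y|\rho|y\rangle\ge\mathrm{OptSep}(\rho)-\epsilon$.*

*Proof.* Let $\eta=(\epsilon/Ck)^2$ for a large constant $C$. We construct isometries $V_j$ from spaces of dimension at most $1/\eta$ into the first $j$ qudits, starting from $V_0=1$.

Let $\rho_{[j]}$ be the marginal on the first $j$ qudits. Estimate $(V_{j-1}\otimes I)^*\rho_{[j]}(V_{j-1}\otimes I)$ to operator-norm error $\eta$, with failure probability at most $1/(6k)$. This takes polynomial resources: undo the sequential circuit for $V_{j-1}$, test its ancillas, and perform tomography on the small remaining register. Let $U_j$ be the isometry onto the eigenvectors of the estimate with eigenvalue at least $2\eta$. There are at most $1/\eta$ of these. Set $V_j=(V_{j-1}\otimes I)U_j$ and $P_j=V_jV_j^*\otimes I$.

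For a unit product $x$, the vector $(P_{j-1}-P_j)x$ has the form $u\otimes x_{j+1}\otimes\cdots\otimes x_k$. Here $|u|\le1$, and $u$ lies in the subspace discarded at step $j$. Hence $|\sqrt\rho\,(P_{j-1}-P_j)x|^2\le3\eta$, and
$$|\sqrt\rho\,(x-P_kx)|\le k\sqrt{3\eta}.$$

Finally, estimate $V_k^*\rho V_k$ to error $\eta$ by a positive matrix $\hat\rho$ of trace at most one. For large $C$, the operators $V_k\hat\rho V_k^*$ and $\rho$ agree within $\epsilon/4$ on all product states. The former has a purification that is an MPS of polynomial size. Apply Theorem 10 to it with error $\epsilon/2$. ∎

## 6 Optimality of the trace exponent

Let $G\in(\mathbb R^n)^{\otimes3}$ have independent standard Gaussian entries, and let $u$ be uniform in $\{\pm n^{-1/2}\}^n$.

**Tensor PCA hypothesis.** For all constants $K,c>0$, no randomized or quantum algorithm running in time $\exp(O(n^{1-c}))$ distinguishes $Y=G$ from $Y=K\sqrt n\,u^{\otimes3}+G$ with probability $1-o(1)$.

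This is the endpoint of the conjectured tradeoff between signal strength and running time [WEM19, KWB19]. Its quantum version is needed only to exclude quantum algorithms.

**Theorem 11.** *Assume the hypothesis, and let $0<c<2/3$. Problem 1 for bipartite $Q\ge0$ cannot be solved in time $\mathrm{poly}(d)\exp(O((\operatorname{Tr}Q/\delta)^{2/3-c}))$. The task of Corollary 2 cannot be solved in time $\mathrm{poly}(d)\exp(O(\epsilon^{-2/3+c}))$, even for $k=2$.*

*Proof.* Given $Y$, define vectors in $\mathbb C^{n+1}\otimes\mathbb C^{n+1}\otimes\mathbb C^n$ by
$$\Psi_0=\sum_{i=1}^n(e_0\otimes e_i+e_i\otimes e_0)\otimes e_i,\qquad\Psi=\Psi_0+Y/n .$$
Let $Q$ be the marginal of $|\Psi\rangle\langle\Psi|$ on the first two parties. Then $\mathrm{OptSep}(Q)=\tau(\Psi)^2$, and $\operatorname{Tr}Q=O(n)$ with probability $1-o(1)$.

For unit vectors $x=(x_0,x')$, $y=(y_0,y')$ and $z$,
$$|\langle\Psi_0,x\otimes y\otimes z\rangle|\le|x_0||y'|+|y_0||x'|\le1 .$$
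A standard net argument gives $\tau(G)\le C_0\sqrt n$ with probability $1-o(1)$, for an absolute constant $C_0$. So in the null case $\tau(\Psi)\le1+C_0/\sqrt n$.

In the planted case take $x=y=(e_0+u)/\sqrt2$ and $z=u$. Their product has overlap exactly one with $\Psi_0$. So with probability $1-o(1)$,
$$\tau(\Psi)\ge1+\frac{\langle Y,u^{\otimes3}\rangle}{2n}\ge1+\frac{K-1}{2\sqrt n}.$$

For $K=2C_0+3$, the two bounds on $\mathrm{OptSep}(Q)$ are at least $2/\sqrt n$ apart. Error $\delta=n^{-1/2}$ therefore distinguishes the cases, and $\operatorname{Tr}Q/\delta=O(n^{3/2})$. The supposed algorithm would run in time $\exp(O(n^{1-3c/2}))$, contrary to the hypothesis.

For learning, copies of $Q/\operatorname{Tr}Q$ can be prepared in time $\mathrm{poly}(n)$. Run the learner $n$ times with $\epsilon=\delta/\operatorname{Tr}Q$, and keep the best output. ∎

## References

[BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC 2025.

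[BCY11] F. Brandão, M. Christandl, J. Yard. A quasipolynomial-time algorithm for the quantum separability problem. STOC 2011.

[BHN26] Z. Bao, J. Helsen, T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.

[BKS17] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.

[BM26] M. Bernasconi, G. Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637.

[CC26] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

[CPF+10] M. Cramer et al. Efficient quantum state tomography. Nature Communications 1, 2010.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA 23, 2013.

[FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica 19, 1999.

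[Gur03] L. Gurvits. Classical deterministic complexity of Edmonds' problem and quantum entanglement. STOC 2003.

[HM13] A. Harrow, A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. J. ACM 60, 2013.

[JWX26] F. G. Jeronimo, P. Wu, H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.

[KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.

[Mal26] G. Malavolta. Quantum separability in polynomial time. arXiv:2607.23773.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1980–81.

[SW11] Y. Shi, X. Wu. Epsilon-net method for optimizations over separable states. arXiv, December 2011.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8, 2015.

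[WEM19] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. arXiv:1904.03858.

## Appendix A. Proof of Lemma 4

We move a centre toward the maximizer until the remaining displacement looks like noise to $p$. We then replace that displacement by actual noise. The idea was suggested by stochastic localization [Eld13], although we use no result about it.

We need the matrix Bernstein inequality [Tro15]. Suppose $X$ is a random real $n\times n$ matrix with $\|X\|_{\rm op}\le b$ and with $\mathbb EXX^T,\ \mathbb EX^TX\le vI$. Then the average $\bar X$ of $s$ independent copies satisfies
$$\mathbb E\|\bar X-\mathbb EX\|_{\rm op}=O\big(\sqrt{v\log(2n)/s}+b\log(2n)/s\big).\tag{6}$$

Let $t$ be a power of $4$ with $t\ge C\Lambda^4L^2$ for a large constant $C$, and put $\ell=\log(2nt)$. Let $x^*$ maximize $p$ on $\mathcal C$. Write $\mathbb R^n$ for the subspace on which $p$ depends.

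**The search.** For a centre $m\in\mathcal C$, put $w=x^*-m$, so that $|w|\le1$. A *test of cost $s$*, for an integer $1\le s\le t$, is a subspace $E\subseteq\mathbb R^n$ of dimension at most $4s$. It *passes* if $|P_Ew|^2\le s/t$. Below we specify, for each $m$, at most $\exp(O(sL\ell))$ tests of cost $s$. They do not depend on $x^*$.

If a test fails, an explicit net of the unit sphere of $E$, of size $\exp(O(s\ell))$, contains a vector $u$ with $\langle u,w\rangle\ge\frac12\sqrt{s/t}$. Replace $m$ by the point of $\mathcal C$ nearest to $m+\frac12\sqrt{s/t}\,u$. This lowers $|w|^2$ by at least $s/4t$.

Starting from $m=0$, enumerate all sequences of such moves of total cost at most $4t$. There are $\exp(O(tL\ell))$ of them, and one ends at a centre where every test passes. Fix this centre, project $m$ and $w$ to $\mathbb R^n$, and write $S_j=S_j(m)$.

**Terms of degree at least four.** Let $4\le j\le L$, $S=S_j/\Lambda^j$ and $s=\sqrt t$. For $1\le i\le j$ and $y_1,\dots,y_{i-1}\in\mathcal Y_s$, form $\hat S=S(y_1,\dots,y_{i-1},\cdot,\dots,\cdot)$. Take an orthonormal eigenbasis of the quadratic form $v\mapsto\|\hat S(v,\cdot,\dots,\cdot)\|_F^2$, and make each of its lines a test of cost $s$. Since these tests pass and $s/t=1/s$,
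$$\|\hat S(w,\cdot,\dots,\cdot)\|_F^2\le\|\hat S\|_F^2/s .$$

Let $\beta_i$ be the Frobenius norm of $S$ contracted with $i$ copies of $w$. Draw the $y$'s independently as in Lemma 3, so that $\mathbb Eyy^T\le ww^T+(3/s)I$. Jensen's inequality gives
$$\beta_i^2\le\frac1s\,\mathbb E\|\hat S\|_F^2\le\frac1s\sum_{a=0}^{i-1}\binom{i-1}a\Big(\frac3s\Big)^{i-1-a}\beta_a^2 .$$
As $\beta_0\le1$, induction yields $\beta_i^2\le((3i+1)/s)^i$. Summing a geometric series,
$$\sum_{j\ge4}|S_j(w,\dots,w)|=O(\Lambda^4L^2/t).\tag{7}$$

**The cubic term.** Let $S=S_3/\Lambda^3$. Choose an orthonormal basis $e_1,\dots,e_n$ in which the symmetric matrices $A_i=S(e_i,\cdot,\cdot)$ are mutually orthogonal, with nonincreasing Frobenius norms $\sigma_i$. Then $\sum_i\sigma_i^2\le1$ and $\sigma_i^2\le1/i$. By the symmetry of $S$, $\sum_iA_i^2=\operatorname{diag}(\sigma_i^2)$. Make each line $\mathbb Re_i$ a test of cost one, so that $w_i^2\le1/t$.

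Let $P_a$ project onto the coordinates $i\ge2^a$. For $2^a\le i<2^{a+1}$ define
$$B_i=P_aA_iP_a+P_aA_iP_{a+1}+P_{a+1}A_iP_{a+1},$$
and put $B(y)=\sum_iy_iB_i$. Telescoping $S(P_aw,P_aw,P_aw)$ over $a$ gives
$$S(w,w,w)=w^TB(w)w .$$

We record three bounds. First, $\|B_i\|_{\rm op}\le3\sigma_i$. Second, the sum of $B_iB_i^T$ over the $a$-th dyadic block has norm at most $9\cdot2^{-a}$, and the same holds for $B_i^TB_i$. So for $s$ a power of two,
$$\sum_{i\ge s}B_iB_i^T\le\frac{18}sI,\qquad\sum_{i\ge s}B_i^TB_i\le\frac{18}sI .$$
Third, Cauchy–Schwarz over the $O(\ell)$ blocks gives
$$\|B(w)\|_F^2=O\Big(\ell\sum_i\sigma_i^2w_i^2\Big)=O(\ell/t).\tag{8}$$

Fix a power of two $s\le t$. We approximate $w$ by keeping its coordinates $i<s$ and sampling the others. One sample equals $(w_i/\pi_i)e_i$ with probability $\pi_i=(w_i^2+\sigma_i^2+1/n)/3$ for $i\ge s$, and is zero otherwise. Its image under $B$ satisfies the hypotheses of (6) with $b=9/2$ and $v=54/s$.

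Averaging $s$ samples shows that some vector $y_s$, with at most $2s$ nonzero entries, each of size at most $2\sqrt n$, has
$$\|B(y_s)-B(w)\|_{\rm op}=O(\ell/s).$$
Rounding its entries to multiples of $t^{-2}$ preserves this bound. So $y_s$ lies in an explicit set of $\exp(O(s\ell))$ candidates.

Let $R_s$ be the rank-$s$ singular value truncation of $B(y_s)$, and put $R_{1/2}=0$. By (8), the $(s+1)$-st singular value of $B(w)$ is $O(\ell/s)$. Hence $\|R_s-B(w)\|_{\rm op}=O(\ell/s)$, and this also holds for $s=1/2$.

For all candidates for $y_s$ and $y_{s/2}$, make the span of the rows and columns of $R_s-R_{s/2}$ a test of cost $s$. For the correct candidates,
$$|w^T(R_s-R_{s/2})w|=O(\ell/s)\cdot s/t=O(\ell/t).$$
Sum over $s=1,2,4,\dots,t$ and add the remainder $B(w)-R_t$. This gives
$$|S_3(w,w,w)|=O(\Lambda^3\ell^2/t).\tag{9}$$

**The linear and quadratic terms.** Put $g=S_1$, $H=S_2$ and $G=\operatorname{span}(m,g)$. Let $f_1,f_2,\dots$ be an orthonormal eigenbasis of the compression of $H$ to $G^\perp\subseteq\mathbb R^n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Make $G+HG$ and each line $\mathbb Rf_i$ tests of cost one.

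Write $w=w_G+w_\perp$ with $w_G=P_Gw$, and let $q=\lfloor t|w_\perp|^2\rfloor$. The test $G+HG$ gives $|w_G|^2\le1/t$ and $w^THw=w_\perp^THw_\perp+O(\Lambda^2/t)$. The other tests give $\langle f_i,w_\perp\rangle^2\le1/t$. Hence $q\le\dim G^\perp$, and
$$w^THw\le\frac1t\sum_{i\le q}\lambda_i+O(\Lambda^2/t).$$

In an orthonormal basis of $G$, round the coordinates of $m+w_G$ toward zero to multiples of $1/t$. Call the result $m+v_0$. Then $|v_0-w_G|\le2/t$ and $|v_0|^2\le4/t$. With independent uniform signs $\xi_i$, set
$$v=v_0+t^{-1/2}\sum_{i\le q}\xi_if_i .$$
For every choice of signs, $|m+v|\le|m+w|\le1/2$. Moreover,
$$\mathbb E\big[\langle g,v\rangle+v^THv\big]\ge\langle g,w\rangle+w^THw-O(\Lambda^2/t).\tag{10}$$

It remains to bound the higher terms at $v$. For an independent copy $v'$, Cauchy–Schwarz gives
$$|\mathbb E\,S_j(v,\dots,v)|\le\Lambda^j\big(\mathbb E\langle v,v'\rangle^j\big)^{1/2}.$$
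Here $\langle v,v'\rangle$ equals $|v_0|^2$ plus $1/t$ times a sum of $q\le t$ independent signs. By the symmetry of that sum, the third moment is $O(t^{-2})$. By Khintchine's inequality, the $j$-th moment is at most $(5\sqrt{j/t})^j$. Therefore
$$\sum_{j\ge3}|\mathbb E\,S_j(v,\dots,v)|=O(\Lambda^4L/t).\tag{11}$$

**Conclusion.** By (7), (9), (10) and (11), some choice of signs has
$$p(m+v)\ge p(x^*)-O\big((\Lambda^4L^2+\Lambda^3\ell^2)/t\big).$$
At every centre, enumerate $q$, $v_0$ and the signs, which gives $\exp(O(t))$ candidates. Return the best candidate that lies in the ball of radius $1/2$. A choice of $t=\mathrm{poly}(L,\Lambda,\log(2n/\gamma))/\gamma$ makes the error at most $\gamma$. The total time is $\mathrm{poly}(n_0)\exp(O(tL\ell))$. ∎
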